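\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{An optimal universal Bregman gradient method without error accumulation under triangular scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization with an inexact $(\delta,L)$-oracle when the Bregman divergence $V$ has triangular scaling factor $\gamma\in(1,2]$ and $V(x_*,x_0)\le R$. Savchuk et al.\ proved the rate $O(LR/N^\gamma+N\delta)$ for this problem. We propose a method that uses none of $L$, $\delta$, $\gamma$, $N$ and has the rate
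\[
O\Big(LR/N^{\gamma}+\big(LR\delta^{\gamma-1}/N\big)^{1/\gamma}+\delta\Big).
\]
We also prove that, in high dimension, no deterministic or randomized method has a better rate. Both statements are cases of one result. If the error of the linear model is at most $\omega(V)$ for a concave modulus $\omega$, then the minimax error has the order $\min_{1\le T\le N}T\omega(R/(NT^\gamma))$. The method attains it without knowing $\omega$ or $\gamma$, given either $R$ or a target accuracy. For $\omega(v)=v^s$ the optimal exponent is $\max\{s,(\gamma+1)s-1\}$, so acceleration helps exactly when $s>1/\gamma$.
\end{abstract}

\section{Introduction}

Relative smoothness \cite{BBT,LFN} and relative Lipschitz continuity \cite{Lu} measure the regularity of an objective by a Bregman divergence instead of a norm. They make first-order methods available for problems whose gradients or curvature are unbounded. For general relatively smooth problems the rate $O(1/N)$ cannot be improved \cite{DTAB}. Hanzely, Richt\'arik and Xiao \cite{HRX} obtained the rate $O(N^{-\gamma})$ when the divergence has the triangular scaling property with factor $\gamma$. For an exact oracle, they and Gutman and Pe\~na \cite{GP} also gave methods that adapt to $\gamma$.

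Acceleration amplifies the errors of the oracle. For smoothness in a norm, Devolder, Glineur and Nesterov showed that there is an unavoidable trade-off between speed and sensitivity to errors \cite{DGN}, and they designed intermediate methods that realize it \cite{DGN2}; see also \cite{KDG}. Savchuk et al.\ \cite{S} carried the upper bounds over to triangular scaling. Their main estimate \cite[Theorem 4.1]{S} is
\begin{equation}\label{eq:old}
f(x_N)-f(x_*)\le\Big(\frac{\gamma}{\gamma+N-1}\Big)^{\gamma}LR+N\delta .
\end{equation}
Their intermediate method with parameter $p\in[1,2]$ has the rate \cite[Theorem 5.4]{S}
\begin{equation}\label{eq:oldp}
O\Big(\frac{LR}{N^{1+(p-1)(\gamma-1)}}+N^{p-1}\delta\Big).
\end{equation}
For fixed $p$, the bound \eqref{eq:oldp} either diverges or is not accelerated, and the best $p$ depends on $L,\delta,\gamma,R$ and $N$. No lower bounds are given in \cite{S}. For relatively Lipschitz continuous functions it is shown there that the line search terminates, but the resulting bounds still contain the accumulated error.

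In this paper we determine the optimal rate and attain it by a single method. One run of the method matches, up to an absolute constant, the bound \eqref{eq:oldp} with the best $p$ for every $N$. The method is universal in the sense of Nesterov \cite{Nuniv}, for every concave modulus of relative smoothness. General moduli with respect to a norm were studied by Nesterov \cite{Nmod} and by Zoll and Grimmer \cite{ZG}. In the Euclidean setting, full acceleration is optimal for all H\"older classes, from Lipschitz to smooth. For $\gamma<2$ the best degree of acceleration depends on the class, so our method has to search for it.

The closest lower bound known to us is that of Aguirre and Ostrovskii \cite{AO}. They proved the bound $\Omega(L/N)$ for deterministic methods with an exact oracle and the entropic prox-function, for which $\gamma=1$. Our lower bound covers all $\gamma\in(1,2]$, all moduli, inexact oracles and randomized methods.

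\subsection{Contributions}
Our results are the following.
\begin{enumerate}
\item We propose a universal Bregman method that selects its own degree of acceleration. It replaces the term $N\delta$ in \eqref{eq:old} by $(LR\delta^{\gamma-1}/N)^{1/\gamma}+\delta$, up to absolute constants (Corollary \ref{cor:delta}). The adaptation adds a logarithmic number of iterations and no logarithmic factor.
\item We prove a rate for this method under an arbitrary concave modulus (Theorem \ref{th:omega}). It also has the rate $O(N^{-1/2})$ on relatively Lipschitz continuous problems with any prox-function (Remark \ref{rem:lip}).
\item We prove a matching lower bound for every $\gamma\in(1,2]$, every modulus and every $N$ (Theorem \ref{th:lower}). For a $(\delta,L)$-oracle it holds even if the objective itself is relatively $L$-smooth, as assumed in \cite{S}.
\end{enumerate}

\subsection{Paper organization}
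Sect.~\ref{sec:basic} contains the definitions and examples. Sect.~\ref{sec:method} presents the method and its convergence analysis. Sect.~\ref{sec:lower} proves the lower bound, and Sect.~\ref{sec:concl} summarizes the results and their scope.

\section{Problem statement and basic definitions}\label{sec:basic}

Let $Q$ be a closed convex subset of a finite-dimensional real space. We consider the problem
\begin{equation}\label{eq:problem}
f_*=\min_{x\in Q}f(x),
\end{equation}
where $f:Q\to\mathbb R$ is convex and has a minimizer $x_*$.

\subsection{Bregman divergence and triangular scaling}

As in \cite{S}, the prox-function $d:Q\to\mathbb R$ is continuously differentiable and strongly convex. Its Bregman divergence is
\[
V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .
\]
We fix $x_0\in Q$ and let $R>0$ be any number with $V(x_*,x_0)\le R$.

\begin{definition}[\cite{HRX}]
The divergence $V$ has \emph{triangular scaling factor} $\gamma$ if, for all $x,z,\tilde z\in Q$ and $\theta\in[0,1]$,
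\begin{equation}\label{eq:tsp}
V\big((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma V(z,\tilde z).
\end{equation}
\end{definition}

Except in Remark \ref{rem:lip}, we assume \eqref{eq:tsp} with some $\gamma\in(1,2]$.

\subsection{Inexact oracle and its modulus}

At a point $y\in Q$ the oracle returns a pair $(\tilde f(y),\tilde\nabla f(y))$. We write
\[
g(x|y)=\tilde f(y)+\langle\tilde\nabla f(y),x-y\rangle .
\]
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is not identically zero. We allow $\omega(0)>0$. By concavity,
\begin{equation}\label{eq:conc}
\omega(cv)\ge c\,\omega(v),\qquad 0\le c\le1,\quad v\ge0 .
\end{equation}
In particular, $\omega(v)>0$ for $v>0$.

\begin{definition}
The oracle is an \emph{$\omega$-oracle} of $f$ if
\begin{equation}\label{eq:oracle}
0\le f(x)-g(x|y)\le\omega(V(x,y)),\qquad\forall x,y\in Q .
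\end{equation}
For $\omega(v)=Lv+\delta$ with $L,\delta\ge0$, it is called a \emph{$(\delta,L)$-oracle} \cite{DGN,S}.
\end{definition}

A differentiable convex function is \emph{relatively $L$-smooth} if its exact oracle $(f,\nabla f)$ is a $(0,L)$-oracle. For a $(\delta,L)$-oracle, taking $x=y$ in \eqref{eq:oracle} gives
\begin{equation}\label{eq:values}
\tilde f(y)\le f(y)\le\tilde f(y)+\delta .
\end{equation}

\subsection{The rate function}

For an integer $N\ge1$ define
\begin{equation}\label{eq:E}
\E_N=\min_{T\in[1,N]}\;T\,\omega\Big(\frac{R}{NT^\gamma}\Big).
\end{equation}
The real parameter $T$ is the degree of acceleration. The value $T=1$ corresponds to the gradient method and $T=N$ to the fast gradient method.

Clearly $\E_N\le\E_1=\omega(R)$. Moreover,
\begin{equation}\label{eq:reg}
\E_N\le(N'/N)^\gamma\,\E_{N'},\qquad N'\ge N .
\end{equation}
Indeed, let $c=N'/N$, $T'\in[1,N']$ and $T=\max\{1,T'/c\}\in[1,N]$. Then $T\le T'\le cT$, and \eqref{eq:conc} gives
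\[
T'\omega\Big(\frac R{N'T'^\gamma}\Big)\ge\frac1c\Big(\frac T{T'}\Big)^{\gamma-1}T\omega\Big(\frac R{NT^\gamma}\Big)\ge c^{-\gamma}\E_N .
\]
So a constant factor in the number of iterations changes the rate only by a constant factor.

\begin{example}[Inexact oracle]\label{ex:delta}
Let $\omega(v)=Lv+\delta$. The function minimized in \eqref{eq:E} is $LR/(NT^{\gamma-1})+T\delta$. Its first term decreases and its second term increases. They are equal at
\begin{equation}\label{eq:T0}
T_0=\big(LR/(N\delta)\big)^{1/\gamma}\qquad(T_0=\infty\text{ if }\delta=0).
\end{equation}
On $[1,N]$ the larger of the two terms is smallest at the point nearest to $T_0$. Therefore
\begin{equation}\label{eq:S}
S_N\le\E_N\le2S_N,\qquad S_N=\max\Big\{\frac{LR}{N^\gamma},\ \Big(\frac{LR\delta^{\gamma-1}}N\Big)^{1/\gamma},\ \delta\Big\}.
\end{equation}
\end{example}

\begin{example}[Relative H\"older smoothness]\label{ex:holder}
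Let $\omega(v)=Hv^s$ with $s\in(0,1]$. The function minimized in \eqref{eq:E} is $H(R/N)^sT^{1-\gamma s}$, so
\[
\E_N=HR^sN^{-\max\{s,\ (\gamma+1)s-1\}} .
\]
The best choice is $T=1$ for $s<1/\gamma$ and $T=N$ for $s>1/\gamma$. For $\gamma=2$ and $s=(1+\nu)/2$ with $\nu\in[0,1]$, we get the classical exponent $(1+3\nu)/2$ of \cite{Nuniv}.
\end{example}

\begin{example}[Smooth and nonsmooth terms together]\label{ex:mixed}
Let $\omega(v)=Lv+M\sqrt v$. As in Example \ref{ex:delta}, $\E_N$ is within a factor of $2$ of
\[
\max\Big\{\frac{LR}{N^\gamma},\ \Big(\frac{L^{2-\gamma}M^{2\gamma-2}R}{N}\Big)^{1/\gamma},\ M\sqrt{\frac RN}\Big\}.
\]
For $\gamma=2$ the last two terms coincide, which gives the two-term rate of Lan \cite{Lan}. For $1<\gamma<2$ and $M=L\sqrt R\,N^{-1/2-\gamma/4}$, the middle term exceeds both of the others by a positive power of $N$.
\end{example}

\section{Universal Bregman method with adaptive degree of acceleration}\label{sec:method}

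In this section we propose Algorithm \ref{alg} for problem \eqref{eq:problem}. It keeps an affine minorant $l$ of $f$, a number $\lambda>0$, and the minimizer $z$ of
\[
\Psi(u)=l(u)+\lambda V(u,x_0)
\]
over $Q$. It also keeps a record point $x$ and its value $F=\tilde f(x)$. To \emph{update the record with $w$} means to replace $(x,F)$ by $(w,\tilde f(w))$ if $\tilde f(w)<F$.

A step depends on a pair $(m,t)$. The new linear model gets the weight $1/m$, and the triangle is scaled by $1/t$. The pairs are taken from the list
\begin{equation}\label{eq:list}
(2,1),(2,2),\quad(4,1),(4,2),(4,4),\quad(8,1),(8,2),(8,4),(8,8),\quad\dots
\end{equation}
of powers of two with $m\ge2$ and $1\le t\le m$. The method keeps a pair until it fails once, and never returns to it. For this reason the search over $t$ does not multiply the complexity by a logarithm.

The function $\Psi$ comes from dual averaging \cite{Nda}. The use of two separate coefficients comes from the intermediate methods \cite{DGN2,S}, and the tolerance $\eps$ in the test comes from \cite{Nuniv}.

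\begin{algorithm}[htb]
\caption{Universal Bregman Method with Adaptive Degree of Acceleration.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in Q$, an arbitrary $L_0>0$, and $r\ge0$, $\eps\ge0$.
\STATE Query $x_0$. Set $x=x_0$, $F=\tilde f(x_0)$, $l=g(\cdot|x_0)$, $\lambda=L_0/2$, $(m,t)=(2,1)$.
\REPEAT
\STATE $\lambda=2\lambda$, \quad $\Psi=l+\lambda V(\cdot,x_0)$, \quad $z=\arg\min_Q\Psi$.
\STATE Query $z$ and update the record with $z$.
\UNTIL{$F\le\Psi(z)+\lambda r+\eps$}
\LOOP
\STATE $y=x+(z-x)/t$. Query $y$.
\STATE $l_+=(1-\frac1m)l+\frac1m g(\cdot|y)$, \quad $\lambda_+=(1-\frac1{2m})\lambda$.
\STATE $\Psi_+=l_++\lambda_+V(\cdot,x_0)$, \quad $z_+=\arg\min_Q\Psi_+$.
\STATE $w=x+(z_+-x)/t$. Query $w$. Update the record with $y$ and $w$.
\IF{$F\le\Psi_+(z_+)+\lambda_+r+\eps$}
\STATE \emph{Accept:} $(l,\lambda,\Psi,z)=(l_+,\lambda_+,\Psi_+,z_+)$.
\ELSE
\STATE \emph{Reject:} replace $(m,t)$ by the next pair in \eqref{eq:list}.
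\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass through either of the two loops, and rejected passes are counted. Each iteration solves one Bregman proximal subproblem and makes at most two oracle calls. We denote by $x_k$ the record point after $k$ iterations.

\subsection{Convergence with a $(\delta,L)$-oracle}

In the next theorem, $N$, $T$ and $\bar\lambda$ belong to the analysis only. The conclusion holds in a single run for all their admissible values.

\begin{theorem}\label{th:main}
Let $f$ have a $(\delta,L)$-oracle. Let an integer $N\ge1$ and numbers $T\in[1,N]$, $\bar\lambda>0$ satisfy
\begin{equation}\label{eq:cond}
\bar\lambda\ge\frac{4L}{NT^{\gamma-1}},\qquad 2T\delta\le\eps+\frac{\bar\lambda r}2 .
\end{equation}
Then, for every $k\ge16N+3\big|\log_2\frac{L_0}{N^2\bar\lambda}\big|$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
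f(x_k)-f_*\le\bar\lambda(R+r)+\eps+\delta .
\end{equation}
\end{theorem}

The proof uses two lemmas. The first bounds the error in terms of the current $\lambda$.

\begin{lemma}\label{lem:cert}
When the first loop ends, and after every later iteration,
\begin{equation}\label{eq:inv}
F\le\Psi(z)+\lambda r+\eps ,
\end{equation}
and $f(x)-f_*\le\lambda(R+r)+\eps+\delta$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:inv} is the exit test of the first loop and the acceptance test of the second. A rejected iteration leaves its right-hand side unchanged and does not increase $F$. The function $l$ is a convex combination of minorants of $f$, so $\Psi(z)\le\Psi(x_*)\le f_*+\lambda R$. Finally, $f(x)\le F+\delta$ by \eqref{eq:values}.
\end{proof}

\begin{lemma}\label{lem:accept}
The exit test of the first loop holds if $\lambda\ge L$ and $\delta\le\eps+\lambda r$. An iteration of the second loop is accepted if
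\begin{equation}\label{eq:acc}
(m-1)t^{\gamma-1}\lambda\ge L,\qquad 2t\delta\le\eps+\lambda r/2 .
\end{equation}
\end{lemma}

\begin{proof}
In the first loop, \eqref{eq:oracle} and \eqref{eq:values} give
\begin{equation}\label{eq:first}
F\le g(z|x_0)+LV(z,x_0)+\delta ,
\end{equation}
which proves the first claim.

In the second loop, let $(x,F)$ be the record at the start of the iteration, and let $F_+\le F$ be the record value at its end. Put $v=V(z_+,z)$. The optimality condition for $z$ gives
\[
\Psi(z_+)=\Psi(z)+\langle\nabla\Psi(z),z_+-z\rangle+\lambda v\ge\Psi(z)+\lambda v .
\]
We have $m\Psi_+=(m-1)\Psi+g(\cdot|y)+\frac\lambda2V(\cdot,x_0)$. Dropping the last term and using \eqref{eq:inv}, we get
\begin{equation}\label{eq:a1}
m\Psi_+(z_+)\ge(m-1)(F-\lambda r-\eps+\lambda v)+g(z_+|y).
\end{equation}

By \eqref{eq:tsp} with $\theta=1/t$, we have $V(w,y)\le t^{-\gamma}v$. Also $f(w)\ge\tilde f(w)\ge F_+$. Hence
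\[
g(w|y)\ge F_+-Lt^{-\gamma}v-\delta,\qquad g(x|y)\le f(x)\le F+\delta .
\]
Since $z_+=tw-(t-1)x$ and $g(\cdot|y)$ is affine,
\begin{equation}\label{eq:a2}
g(z_+|y)\ge tF_+-(t-1)F-Lt^{1-\gamma}v-2t\delta .
\end{equation}
Substituting \eqref{eq:a2} into \eqref{eq:a1}, and using $t\le m$, $F\ge F_+$ and \eqref{eq:acc}, we obtain
\begin{align*}
m\Psi_+(z_+)&\ge(m-t)F+tF_++\big((m-1)\lambda-Lt^{1-\gamma}\big)v-(m-1)(\lambda r+\eps)-2t\delta\\
&\ge mF_+-(m-\tfrac12)\lambda r-m\eps\\
&=m(F_+-\lambda_+r-\eps).
\end{align*}
This is the acceptance test.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
In the second loop $\lambda$ never increases. By Lemma \ref{lem:cert}, it is enough to count the iterations of the first loop and those iterations of the second loop that start with $\lambda\ge\bar\lambda$.

Choose powers of two $\bar m\in(N,2N]$ and $\bar t\in(T/2,T]$. For $m=2,4,\dots,\bar m$ put
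\[
\Lambda_m=\bar\lambda(\bar m/m)^2,\qquad t_m=\min\{\bar t,m\}.
\]
Then $Tm/(2\bar m)\le t_m\le T$. Since $\gamma-1\le1$, condition \eqref{eq:cond} gives
\[
(m-1)t_m^{\gamma-1}\Lambda_m\ge\frac m2\cdot T^{\gamma-1}\frac m{2\bar m}\cdot\bar\lambda\frac{\bar m^2}{m^2}
=\frac{\bar\lambda\bar mT^{\gamma-1}}4\ge L .
\]
Also $2t_m\delta\le\eps+\Lambda_mr/2$. By Lemma \ref{lem:accept}, the pair $(m,t_m)$ is never rejected while $\lambda\ge\Lambda_m$. Hence an iteration that starts with $\lambda\ge\Lambda_m$ uses this pair or an earlier one. If it is accepted, it multiplies $\lambda$ by at most $1-\frac1{2m}$.

We divide the iterations to be counted into three groups.
\begin{itemize}
\item \emph{Rejected iterations.} They use distinct pairs whose first entry is at most $\bar m$. Their number is at most $\sum_{i=1}^{\log_2\bar m}(i+1)\le2\bar m$.

\item \emph{Accepted iterations that start with $\bar\lambda\le\lambda<\Lambda_2$.} We have $(1-\frac1{2m})^{3m}\le e^{-3/2}<\frac14$. So at most $3m$ of them start with $\Lambda_m\le\lambda<4\Lambda_m$. Summing over $m=4,8,\dots,\bar m$ gives at most $6\bar m-12$ iterations.

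\item \emph{The first loop, and accepted iterations that start with $\lambda\ge\Lambda_2$.} Note that $\Lambda_2=\bar\lambda\bar m^2/4\ge\max\{L,\bar\lambda\}$. Thus the exit test of the first loop holds whenever $\lambda\ge\Lambda_2$. Each accepted iteration in this group multiplies $\lambda$ by $3/4$, and $(3/4)^3<1/2$.

Put $a=|\log_2(L_0/\Lambda_2)|$. If $L_0<\Lambda_2$, the first loop takes at most $a+2$ iterations and ends with $\lambda<2\Lambda_2$, so the group has at most $3$ accepted iterations. If $L_0\ge\Lambda_2$, the first loop takes one iteration, and the group has at most $3a+1$ accepted iterations. In both cases its size is at most $3a+5$.
\end{itemize}
Since $N^2\bar\lambda/4<\Lambda_2\le N^2\bar\lambda$, we have $a\le|\log_2(L_0/(N^2\bar\lambda))|+2$. The total is therefore at most
\[
8\bar m+3a-7\le16N+3\Big|\log_2\frac{L_0}{N^2\bar\lambda}\Big| .\qedhere
\]
\end{proof}

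\subsection{Universality of the method}

We now pass to an arbitrary modulus, which the algorithm does not know.

\begin{theorem}\label{th:omega}
Let $f$ have an $\omega$-oracle, let $N\ge1$, and let $k\ge22N+3\big|\log_2\frac{L_0R}{\omega(R)}\big|$.
\begin{enumerate}
\item[(a)] If $r=R$ and $\eps=0$, then $f(x_k)-f_*\le9\E_N$.
\item[(b)] If $r=0$ and $\eps\ge2\E_N$, then $f(x_k)-f_*\le4\eps$. In this case the algorithm does not use $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ attain the minimum in \eqref{eq:E}. Let $Lv+\delta$ be a supporting line of $\omega$ at the point $R/(NT^\gamma)>0$. Then $L\ge0$ and $\delta\ge\omega(0)\ge0$, the oracle is a $(\delta,L)$-oracle, and
\[
\E_N=\frac{LR}{NT^{\gamma-1}}+T\delta .
\]
So $\bar\lambda=4\E_N/R$ satisfies \eqref{eq:cond} in both cases, and $\delta\le\E_N$. The right-hand side of \eqref{eq:main} is at most $9\E_N$ in case (a), and at most $5\E_N+\eps\le4\eps$ in case (b).

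It remains to check the number of iterations. By \eqref{eq:reg}, $\omega(R)/N^2\le\E_N\le\omega(R)$, and hence $4\le N^2\bar\lambda R/\omega(R)\le4N^2$. Since $3\log_2(4N^2)\le6N$ for integers $N\ge1$, our $k$ satisfies the condition of Theorem \ref{th:main}.
\end{proof}

Together with \eqref{eq:S}, this gives the improvement of \eqref{eq:old}.

\begin{corollary}\label{cor:delta}
Let $f$ have a $(\delta,L)$-oracle, and run Algorithm \ref{alg} with $r=R$, $\eps=0$. For all $N\ge1$ and $k\ge22N+3\big|\log_2\frac{L_0R}{LR+\delta}\big|$,
\[
f(x_k)-f_*\le18\max\Big\{\frac{LR}{N^\gamma},\ \Big(\frac{LR\delta^{\gamma-1}}N\Big)^{1/\gamma},\ \delta\Big\}.
\]
\end{corollary}

For comparison, let $\delta\le LR$. The best accuracy that \eqref{eq:old} guarantees, over all $N$, has the order $(LR)^{1/(\gamma+1)}\delta^{\gamma/(\gamma+1)}$. Corollary \ref{cor:delta} keeps the rate $N^{-\gamma}$ down to that accuracy and then continues to $O(\delta)$.

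\begin{remark}
The orders \eqref{eq:old} and \eqref{eq:oldp} can also be obtained without knowing $R$, $L$ or $\gamma$. Given $N$, $p$ and $\delta$, take $r=0$ and $\eps=2N^{p-1}\delta$. For $L>0$, Theorem \ref{th:main} with $T=N^{p-1}$ and $\bar\lambda=4L/(NT^{\gamma-1})$ gives
\[
f(x_k)-f_*\le\frac{4LR}{N^{1+(p-1)(\gamma-1)}}+3N^{p-1}\delta,\qquad k\ge22N+3|\log_2(L_0/L)| .
\]
\end{remark}

\begin{remark}\label{rem:lip}
The same algorithm solves relatively Lipschitz continuous problems, and \eqref{eq:tsp} is not needed for this. Suppose that the oracle returns exact values and subgradients, and that
\[
\langle\nabla f(y),y-u\rangle\le M\sqrt{2V(u,y)},\qquad\forall u,y\in Q .
\]
Put $L=M\sqrt{N/(2R)}$ and $\delta=M\sqrt{R/(2N)}$. Then $M\sqrt{2v}\le Lv+\delta$ for all $v\ge0$, so
\[
g(u|y)\ge f(y)-LV(u,y)-\delta .
\]
This gives \eqref{eq:first}, because $F\le f(x_0)$. It also gives \eqref{eq:a2} for $t=1$, because then $y=z$ and $F_+\le f(y)$. Lemma \ref{lem:cert} holds without the term $\delta$, since $F=f(x)$.

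For $T=1$, the proof of Theorem \ref{th:main} uses \eqref{eq:a2} only with $t=1$. It therefore applies with $r=R$, $\eps=0$ and $\bar\lambda=4L/N=4\delta/R$, and yields
\[
f(x_k)-f_*\le8\delta\le6M\sqrt{R/N},\qquad k\ge16N+3\big|\log_2\big(L_0/(4NL)\big)\big| .
\]
\end{remark}

\section{Lower complexity bound under triangular scaling}\label{sec:lower}

In this section we show that the rate $\E_N$ cannot be improved. Fix $\gamma\in(1,2]$, $R>0$ and $N\ge1$. Put $K=N+1$, $n=32K^3$, and
\begin{equation}\label{eq:geom}
Q=\Big\{x\in[0,1]^n:\sum_{i=1}^nx_i=K\Big\},\qquad d(x)=\frac RK\sum_{i=1}^nx_i^\gamma,\qquad x_0=\frac Kn\mathbf 1 .
\end{equation}
Here $\mathbf 1$ is the all-ones vector, and positive subscripts now denote coordinates. A \emph{method with $N$ calls} is any rule, possibly randomized, that queries the oracle at no more than $N$ points of $Q$ and returns a point $\hat x\in Q$. It may know all the parameters of the class.

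\begin{theorem}\label{th:lower}
The divergence generated by \eqref{eq:geom} has triangular scaling factor $\gamma$, and $V(x,x_0)\le R$ on $Q$. Let $\omega$ be any modulus. For every method with $N$ calls there are a convex differentiable function $f$ and an $\omega$-oracle of $f$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
f(\hat x)-f_*\ge\frac{\gamma-1}{1200}\,\E_N .
\end{equation}
The instance can be chosen to have either one of the following properties.
\begin{enumerate}
\item[(a)] The oracle is exact.
\item[(b)] If $\omega(v)=Lv+\delta$ with $L>0$, the function $f$ is relatively $L$-smooth.
\end{enumerate}
\end{theorem}

We smooth a maximum of shifted coordinates, following \cite{NY,GN}. As in \cite{AO}, the relevant coordinates are hidden among those on which the queries are small. They are chosen at random, which is the usual device for randomized methods \cite{WS}. The smoothing is of the dual type of \cite{Nsm}, but its strength in each coordinate grows with that coordinate. This lets a single function serve for all moduli.

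We need three lemmas. For vectors $u,\bar u$ of the same length with entries in $[0,1]$, put
\[
W(u,\bar u)=\sum_{i:\,\rho_i>0}\rho_i^2(\bar u_i+\rho_i)^{\gamma-2},\qquad\rho_i=|u_i-\bar u_i| .
\]

\begin{lemma}\label{lem:geom}
The function $d$ in \eqref{eq:geom} is a prox-function, \eqref{eq:tsp} holds, and for all $x,y\in Q$,
\begin{equation}\label{eq:VW}
V(x,x_0)\le R,\qquad V(x,y)\ge\frac{(\gamma-1)R}{4N}\,W(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Since $\gamma>1$, the function $d$ is continuously differentiable on $Q$, and Taylor's formula gives
\[
V(x,y)=\frac{\gamma(\gamma-1)R}K\sum_{i:\,x_i\ne y_i}(x_i-y_i)^2\int_0^1(1-\sigma)\big((1-\sigma)y_i+\sigma x_i\big)^{\gamma-2}\,d\sigma .
\]
The exponent $\gamma-2$ is nonpositive. The base of the power is at most $1$, which gives strong convexity. It is also at most $y_i+|x_i-y_i|$. Together with $K\le2N$, this gives the second inequality in \eqref{eq:VW}.

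Now apply a map $u\mapsto(1-\theta)x'+\theta u$, with $x'\in Q$ and $\theta\in(0,1]$, to both arguments of $V$. Each squared difference is multiplied by $\theta^2$. Each base becomes at least $\theta$ times its old value, so each integral is multiplied by at most $\theta^{\gamma-2}$. This proves \eqref{eq:tsp}.

Finally, $\nabla d(x_0)$ is parallel to $\mathbf 1$. Hence $V(x,x_0)=d(x)-d(x_0)\le\frac RK\sum_ix_i=R$.
\end{proof}

Put $\eta=1/(16N)$ and $b_i=5\eta(i-1)$, and let $\Delta_K$ be the unit simplex in $\mathbb R^K$. For $\zeta\ge\eta$ and $u\in[0,1]^K$ define
\[
\Phi_\zeta(q,u)=\sum_{i=1}^K\big[q_i(u_i+b_i)+q_i^2(u_i+\zeta)\big],\qquad
h_\zeta(u)=-\min_{q\in\Delta_K}\Phi_\zeta(q,u).
\]
The function $h_\zeta$ is convex, being a maximum of affine functions. The minimizer $q$ is unique whenever all $u_i>-\zeta$. By Danskin's theorem, $h_\zeta$ is differentiable in a neighborhood of $[0,1]^K$, with partial derivatives $-(q_i+q_i^2)$. Since $0\le\Phi_\zeta-\Phi_\eta\le\zeta$, we have
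\begin{equation}\label{eq:close}
h_\eta-\zeta\le h_\zeta\le h_\eta .
\end{equation}
Let $D_\zeta(u,\bar u)=h_\zeta(u)-h_\zeta(\bar u)-\langle\nabla h_\zeta(\bar u),u-\bar u\rangle$.

\begin{lemma}\label{lem:smooth}
For all $u,\bar u\in[0,1]^K$ and $\xi\ge\zeta\ge\eta$,
\[
D_\zeta(u,\bar u)\le\min\big\{6,\ 4\xi^{1-\gamma}W(u,\bar u)+2(\xi-\zeta)\big\}.
\]
\end{lemma}

\begin{proof}
Let $q$ and $\bar q$ be the minimizers for $u$ and $\bar u$. Put $a_i=|q_i-\bar q_i|$, so that $a_i\le1$ and $\sum_ia_i^2\le\sum_ia_i\le2$. The tangent of $h_\zeta$ at $\bar u$ is $-\Phi_\zeta(\bar q,\cdot)$. Therefore
\begin{align*}
D_\zeta(u,\bar u)&=\Phi_\zeta(\bar q,u)-\Phi_\zeta(q,u)\\
&=\Phi_\zeta(\bar q,\bar u)-\Phi_\zeta(q,\bar u)+\sum_i(\bar q_i-q_i)(1+\bar q_i+q_i)(u_i-\bar u_i)\\
&\le\sum_i\big[3a_i\rho_i-a_i^2(\bar u_i+\zeta)\big].
\end{align*}
In the last step we used that $\bar q$ minimizes the quadratic function $\Phi_\zeta(\cdot,\bar u)$ on a convex set. Since $\rho_i\le1$, the sum is at most $6$.

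Next, $a_i^2\rho_i\le a_i\rho_i$. So the $i$-th term of the sum is at most
\[
4a_i\rho_i-a_i^2(\bar u_i+\rho_i+\xi)+(\xi-\zeta)a_i^2\le\frac{4\rho_i^2}{\bar u_i+\rho_i+\xi}+(\xi-\zeta)a_i^2 .
\]
We use $\bar u_i+\rho_i+\xi\ge(\bar u_i+\rho_i)^{2-\gamma}\xi^{\gamma-1}$ and sum over $i$.
\end{proof}

For a sequence $\pi=(\pi_1,\dots,\pi_K)$ of distinct indices in $\{1,\dots,n\}$, write $x_\pi=(x_{\pi_1},\dots,x_{\pi_K})$. Note that $W(x_\pi,y_\pi)\le W(x,y)$.

\begin{lemma}\label{lem:hide}
For every $\pi$ we have $\min_{x\in Q}h_\eta(x_\pi)\le-1$. For every method with $N$ calls there is $\pi$ such that, given the exact oracle of $x\mapsto h_\eta(x_\pi)$, the method returns $\hat x$ with $h_\eta(\hat x_\pi)\ge-1/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The indicator vector of $\{\pi_1,\dots,\pi_K\}$ belongs to $Q$, and $\Phi_\eta(q,\mathbf 1)\ge1$ on $\Delta_K$. This proves the first claim.

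Define $h^{(k)}$ in the same way as $h_\eta$, with the additional constraints $q_j=0$ for $j>k$. It depends only on $u_1,\dots,u_k$. We claim that
\begin{equation}\label{eq:chain}
u_k\le\eta\quad\Longrightarrow\quad h_\eta(u)=h^{(k)}(u),\quad\nabla h_\eta(u)=\nabla h^{(k)}(u).
\end{equation}
Let $q$ minimize $\Phi_\eta(\cdot,u)$ on $\Delta_K$, and suppose that $q_j>0$ for some $j>k$. Moving mass from $q_j$ to $q_k$ cannot decrease $\Phi_\eta$. Hence
\[
b_j<u_j+b_j+2q_j(u_j+\eta)\le u_k+b_k+2q_k(u_k+\eta)\le b_k+5\eta\le b_j ,
\]
which is impossible. So the two problems have the same minimizer, and \eqref{eq:chain} follows.

We may assume that the method makes exactly $N$ calls. Draw $\pi$ uniformly, independently of the randomness of the method. Consider an auxiliary run in which the $k$-th query $y^k$ is answered by the exact oracle of $x\mapsto h^{(k)}(x_\pi)$. Denote the output of this run by $y^K$.

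Once the randomness of the method is fixed, $y^k$ is determined by $\pi_1,\dots,\pi_{k-1}$. Given these indices, $\pi_k$ is uniform on a set of at least $n-N$ indices. A point of $Q$ has at most $K/\eta=16NK$ coordinates larger than $\eta$. Hence the event
\[
y^k_{\pi_k}\le\eta\quad\text{for all }k=1,\dots,K
\]
fails with probability at most $16NK^2/(n-N)\le1/2$.

On this event, \eqref{eq:chain} and induction on $k$ show that the true run coincides with the auxiliary one. In particular $\hat x_{\pi_K}\le\eta$. Taking for $q$ the $K$-th vertex of $\Delta_K$, we get
\[
h_\eta(\hat x_\pi)\ge-(2\hat x_{\pi_K}+b_K+\eta)\ge-(5N+3)\eta\ge-\tfrac12 .
\]
By averaging, the event has probability at least $1/2$ for some fixed $\pi$.
\end{proof}

Lemma \ref{lem:hide} also applies when the oracle is that of $c\,h_\eta(x_\pi)+c'$, with constants $c>0$ and $c'$ independent of $\pi$, since the two oracles determine each other.

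\begin{proof}[Proof of Theorem \ref{th:lower}]
The statements about $V$ are contained in Lemma \ref{lem:geom}.

(a) Take $f(x)=\frac{(\gamma-1)\E_N}{256}\,h_\eta(x_\pi)$ with its exact oracle and with $\pi$ from Lemma \ref{lem:hide}. With probability at least $1/2$,
\begin{equation}\label{eq:512}
f(\hat x)-f_*\ge(\gamma-1)\E_N/512 .
\end{equation}
It remains to verify \eqref{eq:oracle}. Fix $x,y\in Q$ and write $D=D_\eta(x_\pi,y_\pi)$ and $W=W(x,y)$. We show that
\begin{equation}\label{eq:key}
\E_ND\le64\,\omega(RW/N)
\end{equation}
by applying Lemma \ref{lem:smooth} in three ranges of $W$.
\begin{itemize}
\item Let $W\le N^{-\gamma}$. The choice $\xi=\eta$ gives $D\le64N^{\gamma-1}W$. By \eqref{eq:conc}, and by \eqref{eq:E} with $T=N$,
\[
\omega(RW/N)\ge N^\gamma W\,\omega(R/N^{1+\gamma})\ge N^{\gamma-1}W\E_N .
\]
\item Let $N^{-\gamma}\le W\le1$. The choice $\xi=W^{1/\gamma}\ge\eta$ gives $D\le6W^{1/\gamma}$. Taking $T=W^{-1/\gamma}$ in \eqref{eq:E} gives $\omega(RW/N)\ge W^{1/\gamma}\E_N$.
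\item Let $W\ge1$. Then $D\le6$ and $\omega(RW/N)\ge\omega(R/N)\ge\E_N$.
\end{itemize}
This proves \eqref{eq:key}. By \eqref{eq:key}, \eqref{eq:conc} and \eqref{eq:VW},
\[
0\le f(x)-g(x|y)\le\frac{\gamma-1}4\,\omega\Big(\frac{RW}N\Big)\le\omega\Big(\frac{(\gamma-1)RW}{4N}\Big)\le\omega(V(x,y)).
\]

(b) Let $T_0$ be given by \eqref{eq:T0}. We consider three cases.

If $T_0\ge N$, then $\E_N\le2LR/N^\gamma$. Apply part (a) to the modulus $Lv$, whose rate function is $LR/N^\gamma$. The resulting $f$ is relatively $L$-smooth, and \eqref{eq:512} for that modulus implies \eqref{eq:lower}.

If $T_0\le1$, then $\E_N\le2\delta$. The affine functions $\delta x_1$ and $\delta(1-x_1)$ have minimum $0$ on $Q$. The oracle that always returns $(0,0)$ is a $(\delta,L)$-oracle of both. Their values at $\hat x$ sum to $\delta$. So for one of them the error is at least $\delta/2$ with probability at least $1/2$.

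If $1<T_0<N$, then $\E_N\le2T_0\delta$. Put
\[
\zeta=\frac1{16T_0}\in\Big(\eta,\frac1{16}\Big),\qquad\mu=\frac{(\gamma-1)T_0\delta}{256},\qquad f(x)=\mu h_\zeta(x_\pi).
\]
Then $3\mu\zeta\le\delta$. Since $T_0^\gamma\delta=LR/N$, inequality \eqref{eq:VW} gives
\begin{equation}\label{eq:LV}
4\mu\zeta^{1-\gamma}W(x,y)\le\frac{(\gamma-1)T_0^\gamma\delta}4\,W(x,y)\le LV(x,y).
\end{equation}
By Lemma \ref{lem:smooth} with $\xi=\zeta$, the function $f$ is relatively $L$-smooth.

We answer the queries by the exact oracle of $\varphi(x)=\mu(h_\eta(x_\pi)-\zeta)$. By \eqref{eq:close}, $0\le f-\varphi\le\mu\zeta$. Lemma \ref{lem:smooth} for $D_\eta$ with $\xi=\zeta$, together with \eqref{eq:LV}, gives
\[
0\le f(x)-g(x|y)=f(x)-\varphi(x)+\mu D_\eta(x_\pi,y_\pi)\le LV(x,y)+3\mu\zeta .
\]
Thus this is a $(\delta,L)$-oracle of $f$. Choose $\pi$ by Lemma \ref{lem:hide}. By \eqref{eq:close}, with probability at least $1/2$,
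\[
f(\hat x)-f_*\ge\mu\Big(\frac12-\zeta\Big)\ge\frac7{16}\cdot\frac{(\gamma-1)\E_N}{512}\ge\frac{\gamma-1}{1200}\,\E_N .\qedhere
\]
\end{proof}

\begin{remark}
By Theorem \ref{th:omega} with $L_0=\omega(R)/R$, inequality \eqref{eq:reg} and Theorem \ref{th:lower}, the dimension-free minimax error after $N$ oracle calls lies between $c(\gamma-1)\E_N$ and $C\E_N$ for all $N\ge45$. Here $c,C>0$ are absolute constants. In particular, the rates in Examples \ref{ex:delta}--\ref{ex:mixed} are optimal for each fixed $\gamma$. So the middle term in Corollary \ref{cor:delta} cannot be removed, relative H\"older classes with $s\le1/\gamma$ cannot be accelerated, and the two-term rate of \cite{Lan} does not extend to the modulus $Lv+M\sqrt v$ when $1<\gamma<2$.
\end{remark}

\begin{remark}
Suppose that a method guarantees $O(LR/N^\alpha+N^\beta\delta)$ for all $\delta$ and all divergences with factor $\gamma$, where $0\le\beta<1$. Take $\beta'\in(\beta,1]$ and $\delta=LRN^{-1-\gamma\beta'}$. By \eqref{eq:S}, $\E_N\ge N^{\beta'}\delta=LRN^{-1-(\gamma-1)\beta'}$, so $N^\beta\delta=o(\E_N)$. Theorem \ref{th:lower} then forces $\alpha\le1+(\gamma-1)\beta'$. Letting $\beta'\downarrow\beta$, we obtain
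\[
\alpha\le1+(\gamma-1)\beta .
\]
For $\gamma=2$ this is the restriction found in \cite{DGN}. For $\gamma<2$ it shows that the exponents in \eqref{eq:oldp} are the best possible.
\end{remark}

\section{Conclusion}\label{sec:concl}

We determined the optimal rate of first-order convex minimization under triangular scaling for every factor $\gamma\in(1,2]$ and every concave modulus of the oracle. One method attains this rate without knowing the factor or the modulus. With a $(\delta,L)$-oracle it converges at the accelerated rate for as long as this is possible, and then reaches the accuracy $O(\delta)$ at the optimal speed.

The optimal guarantee requires one input, either a bound $R$ or a target accuracy. The absolute constants are larger than those in \eqref{eq:old}, and we have not tested the method numerically. The lower bound concerns the whole class of divergences with factor $\gamma$, in dimension of order $N^3$, and its constant is proportional to $\gamma-1$. It does not exclude faster rates for other particular prox-functions or in low dimension.

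\begin{thebibliography}{99}

\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii, \emph{Entropy-smooth convex optimization cannot be accelerated}, arXiv:2607.27476, 2026.

\bibitem{BBT} H.~H. Bauschke, J. Bolte and M. Teboulle, \emph{A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications}, Math. Oper. Res. 42 (2017), 330--348.

\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, \emph{First-order methods of smooth convex optimization with inexact oracle}, Math. Program. 146 (2014), 37--75.

\bibitem{DGN2} O. Devolder, F. Glineur and Yu. Nesterov, \emph{Intermediate gradient methods for smooth convex problems with inexact oracle}, CORE Discussion Paper 2013/17.

\bibitem{DTAB} R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte, \emph{Optimal complexity and certification of Bregman first-order methods}, Math. Program. 194 (2022), 41--83.

\bibitem{GP} D.~H. Gutman and J.~F. Pe\~na, \emph{Perturbed Fenchel duality and first-order methods}, arXiv:1812.10198.

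\bibitem{GN} C. Guzm\'an and A. Nemirovski, \emph{On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity 31 (2015), 1--14.

\bibitem{HRX} F. Hanzely, P. Richt\'arik and L. Xiao, \emph{Accelerated Bregman proximal gradient methods for relatively smooth convex optimization}, Comput. Optim. Appl. 79 (2021), 405--440.

\bibitem{KDG} D. Kamzolov, P. Dvurechensky and A. Gasnikov, \emph{Universal intermediate gradient method for convex problems with inexact oracle}, arXiv:1712.06036.

\bibitem{Lan} G. Lan, \emph{An optimal method for stochastic composite optimization}, Math. Program. 133 (2012), 365--397.

\bibitem{Lu} H. Lu, \emph{``Relative continuity'' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent}, INFORMS J. Optim. 1 (2019), 288--303.

\bibitem{LFN} H. Lu, R.~M. Freund and Yu. Nesterov, \emph{Relatively smooth convex optimization by first-order methods, and applications}, SIAM J. Optim. 28 (2018), 333--354.

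\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nsm} Yu. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program. 103 (2005), 127--152.

\bibitem{Nda} Yu. Nesterov, \emph{Primal-dual subgradient methods for convex problems}, Math. Program. 120 (2009), 221--259.

\bibitem{Nuniv} Yu. Nesterov, \emph{Universal gradient methods for convex optimization problems}, Math. Program. 152 (2015), 381--404.

\bibitem{Nmod} Yu. Nesterov, \emph{Universal complexity bounds for universal gradient methods in nonlinear optimization}, arXiv:2509.20902, 2025.

\bibitem{S} O.~S. Savchuk, M.~S. Alkousa, A.~S. Shushko, A.~A. Vyguzov, F.~S. Stonyakin, D.~A. Pasechnyuk and A.~V. Gasnikov, \emph{Accelerated Bregman gradient methods for relatively smooth and relatively Lipschitz continuous minimization problems}, arXiv:2411.16743, 2024.

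\bibitem{WS} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems 29, 2016.

\bibitem{ZG} A. Zoll and B. Grimmer, \emph{Inexactly smooth performance estimation and new optimized gradient methods}, arXiv:2606.01505, 2026.

\end{thebibliography}

\end{document}
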